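\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\renewcommand{\S}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\MH}{\mathcal{M}_H}
\newcommand{\Ghat}{\widehat{G}}
\newcommand{\rhohat}{\widehat{\rho}}
\newcommand{\htil}{\widetilde{h}}
\newcommand{\Dtil}{\widetilde{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Adaptive Sample Complexity for Average Reward MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

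\begin{document}
\maketitle

\begin{abstract}
We consider learning an $\eps$-optimal policy, with probability $1-\delta$, from a generative model of an average-reward Markov decision process (MDP) with $S$ states, $A$ actions and optimal bias span at most $H$. The best known bound is $O(SAH\eps^{-2}\log(SA/\delta))$ samples, and it is tight when the queries are fixed in advance. We show that adaptive queries do better. For $\eps\le 1/\log^* S$, where $\log^*$ is the iterated logarithm,
\[
O\left(\frac{H}{\eps^2}\Big(SA\log\frac1\delta+S\log S\Big)\right)
\]
samples suffice to find a deterministic policy that is $\eps$-optimal from every state. For larger $\eps$ the bound grows by a factor of at most $\log^*S$. We prove a lower bound of the same order for all adaptive algorithms that return deterministic policies, provided $H\gtrsim\eps\log S$. In this range the minimax sample complexity is therefore determined up to an absolute constant.

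The algorithm learns an occupancy measure under capacity constraints, and it spends additional samples on a state-action pair only when there is evidence that the capacity of that pair is too small. The occupancy measures are then converted into a Bellman inequality that holds at every state.
\end{abstract}

\section{Introduction}

A generative model of a Markov decision process (MDP) returns an independent next state for any state-action pair that the learner names \cite{KS98}. The number of such queries needed to find a near-optimal policy measures the statistical difficulty of reinforcement learning when exploration is not an obstacle. We study this number for the long-run average reward.

For weakly communicating MDPs whose optimal bias has span at most $H$, Zurek and Chen \cite{ZC23} proved that $\widetilde O(SAH/\eps^2)$ samples suffice, which is optimal up to logarithmic factors. They recently sharpened this to
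\begin{equation}\label{eq:old}
O\left(\frac{H}{\eps^2}\,SA\log\frac{SA}{\delta}\right)
\end{equation}
and proved a matching lower bound for \emph{nonadaptive} algorithms, which decide how often to query each pair before seeing any data \cite{ZC26a}. A generative model also lets each query depend on the earlier answers. For such \emph{adaptive} algorithms the best known lower bound is $\Omega(SAH\eps^{-2}\log(1/\delta))$ \cite{WWY22}.

We show that neither of these two expressions is the adaptive sample complexity in general. Theorem~\ref{thm:main} gives an algorithm that uses
\begin{equation}\label{eq:new}
O\left(\frac{H}{\eps^2}\Big(SA\log\frac1\delta+S\log S\Big)\right)
\end{equation}
samples whenever $\eps\le1/\log^*S$. This restriction is mild, since $\log^*S\le5$ for all $S\le2^{65536}$. The bound \eqref{eq:new} is never of larger order than \eqref{eq:old}, and for constant $\delta$ it is smaller by a factor of order at least $\min\{A,\log(SA)\}$. For constant $\delta$ and $A\ge\log S$ it equals $O(SAH/\eps^2)$, with no logarithm at all.

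Theorem~\ref{thm:lower} shows that both terms of \eqref{eq:new} are necessary for learning a deterministic policy. The first is the cost of finding one good pair among $SA$. The second is the cost of being right at all $S$ states at once. Nonadaptive algorithms pay the second cost for every action, while an adaptive algorithm pays it for only a constant number of actions per state on average.

\subsection{Related Work}

\subsubsection*{Average-reward MDPs}

Table~\ref{tab} lists the closest results.

\begin{table}[H]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
Method & Sample complexity & Reference & Sampling\\ \hline\hline
Discounted reduction & $\widetilde O(SAH/\eps^3)$ & \cite{WWY22} & nonadaptive\\ \hline
Discounted reduction & $\widetilde O(SAH/\eps^2)$ & \cite{ZC23} & nonadaptive\\ \hline
Discounted reduction & $O\big(\frac H{\eps^2}SA\log\frac{SA}\delta\big)$ & \cite{ZC26a} & nonadaptive\\ \hline
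Capacity expansion & $O\big(\frac H{\eps^2}(SA\log\frac1\delta+S\log S)\big)$ & Theorem~\ref{thm:main} & adaptive\\ \hline\hline
Lower bound & $\Omega\big(\frac H{\eps^2}SA\log\frac{SA}\delta\big)$ & \cite{ZC26a} & nonadaptive\\ \hline
Lower bound & $\Omega\big(\frac H{\eps^2}SA\log\frac1\delta\big)$ & \cite{WWY22} & adaptive\\ \hline
Lower bound & $\Omega\big(\frac H{\eps^2}(SA\log\frac1\delta+S\log S)\big)$ & Theorem~\ref{thm:lower} & adaptive\\ \hline
\end{tabular}
\caption{\textbf{Bounds for weakly communicating MDPs} with optimal bias span at most $H$. The entry for Theorem~\ref{thm:main} assumes $\eps\le1/\log^*S$. The last two rows concern deterministic output policies. Each lower bound requires that $H$ is not too small compared with $\log S$.}
\label{tab}
\end{table}

The reduction to discounted problems goes back to \cite{JS21}. Other refinements of \cite{ZC23} remove the need to know $H$ \cite{ZC25} or reduce the memory requirement \cite{ZC26b,MF26}. To our knowledge, no earlier algorithm has a worst-case sample complexity below \eqref{eq:old}.

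\subsubsection*{Bandits and earlier techniques}

For bandits with $A$ arms, median elimination \cite{EMM06} replaces the factor $\log(A/\delta)$ of uniform sampling by the optimal factor $\log(1/\delta)$ \cite{MT04}. Theorem~\ref{thm:main} is the analogue for average-reward MDPs. Median elimination does not apply directly, because the quality of an action depends on a value function that must itself be learned. We use it only after that function has been fixed.

Several other ingredients come from earlier work. Lemma~\ref{lem:bracket} is the Bellman residual bracketing argument of \cite{ZC26a}, which refines the absorbing-state construction of \cite{AKY20}; we adapt it to a fixed-point problem with obstacles. Lemma~\ref{lem:offset} is an offset Rademacher bound \cite{LRS15}, proved by symmetrization and contraction \cite{LT91} of the Laplace transform as in \cite{LR14,KRV22}. Lemma~\ref{lem:htil} is a pointwise form of the total-variance arguments in \cite{AMK13,ZC23}. Saddle-point formulations are used for MDPs in \cite{JS20}, and increasing sequences of Bellman subsolutions in \cite{SWWYY18}. Our rule for increasing capacities is in the spirit of iterative reweighting \cite{Cla95} and online covering \cite{BN09}. The polynomial relation between capacities and sampling rates was suggested by \cite{AB09}.

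\subsection{Our Approach}

With $O(H/\eps^2)$ samples per pair, a small constant fraction of the pairs may look better than they are, and an empirically optimal policy can spend all of its time on them. We prevent this by giving every pair a \emph{capacity}, an upper limit on its occupancy that is tied to the number of samples it has received. Within these limits the empirical model is accurate for all value functions simultaneously. A dual solution indicates which capacities are too small, and we test this indication on fresh samples before paying for an increase.

The resulting policy is good for most initial states but not for all. We therefore record where it is good, in a function $V$ that satisfies a Bellman inequality wherever it is positive, and repeat the procedure on the states where $V$ is still small. These sets shrink so quickly that the first stage dominates the cost.

\section{Problem Setup}

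An MDP consists of a set $\S$ of $S\ge2$ states, a set $\A$ of $A$ actions, an unknown kernel $P$ with rows $P_{sa}$, and a known reward $r:\S\times\A\to[0,1]$. A stationary policy $\pi$ has transition matrix $P_\pi$, reward vector $r_\pi$, and gain $\rho^\pi=\lim_{T\to\infty}\frac1T\sum_{t<T}P_\pi^tr_\pi$.

For a known number $H\ge1$, let $\MH$ be the class of MDPs for which some $\rho^\star\in\R$ and $h\in[0,H]^\S$ satisfy
\begin{equation}\label{eq:bellman}
\rho^\star+h(s)=\max_a\{r(s,a)+P_{sa}h\}\qquad\text{for all }s.
\end{equation}
This class contains every weakly communicating MDP whose optimal bias has span at most $H$ \cite{Put94}. The number $\rho^\star\in[0,1]$ is the optimal gain from every state. We put $\gap(s,a)=\rho^\star+h(s)-r(s,a)-P_{sa}h\ge0$, and we call $\pi$ \emph{$\eps$-optimal} if $\rho^\pi\ge(\rho^\star-\eps)\one$.

A sample is an independent draw from a row $P_{sa}$, where $(s,a)$ may depend on all earlier samples. Our bounds on the number of samples hold on every run. The letters $C,c$ denote positive absolute constants that may change from line to line, and $z_+=\max\{z,0\}$. Let $\tau_0=1$, $\tau_{k+1}=2^{\tau_k}$, and $\log^*S=\min\{k:\tau_k\ge S\}$.

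\paragraph{Scores.}
Given parameters $\lambda,\eta>0$, let $n_*=\lceil1/(\lambda\eta)\rceil$ and $\phi_i(y)=y+i\lambda y^2$ for integers $i$. The \emph{scores} of a known reward $r$ and a real random variable $Y$ are
\[
G_i=r+\E\,\phi_i(Y)+i\eta .
\]
The empirical score $\Ghat_i$ replaces the expectation by an average over independent copies of $Y$. For $W\in\R^\S$, we write $G_i(s,a;W)$ for the score of $r(s,a)$ and $Y=W(y)-W(s)$ with $y\sim P_{sa}$. Thus $G_0(s,a;W)=r(s,a)+P_{sa}W-W(s)$. For a randomized policy $p$, we define $G_i(s,p;W)$ in the same way from $r_p(s)$ and $y\sim P_p(s,\cdot)$. It equals $\sum_ap(a|s)G_i(s,a;W)$.

\paragraph{Flow problems.}
A \emph{flow problem} consists of a set $\X$ of $m$ arms and a nonempty compact convex set $\V\subset\R^d$, where $1\le d\le2m$. Arm $x$ has a known reward $r_x\in[0,1]$. Sampling it returns an independent copy of a random vector $\xi_x\in\R^d$ with an unknown, finitely supported law. We write $G_i(x;v)$ for the score of $r_x$ and $Y=\ip{\xi_x}v$, and we always require
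\begin{equation}\label{eq:flowcond}
10\lambda\le\eta\le\tfrac1{100},\qquad \lambda|\ip{\xi_x}v|\le\tfrac1{100}\quad\text{for all }x\in\X,\ v\in\V .
\end{equation}
We use two flow problems. In both, the arms are state-action pairs with their MDP rewards, and $e_s$ denotes a standard basis vector.
\begin{itemize}
\item The \emph{basic problem} has $\X=\S\times\A$, $\V=[0,H]^\S$, and $\xi_{sa}=e_y-e_s$ with $y\sim P_{sa}$.
\item The \emph{restart problem} is specified by sets $\emptyset\ne U\subseteq F\subseteq\S$ and numbers $M\ge H$ and $\kappa\in(0,1)$. It has $\X=F\times\A$ and $\V=[-M,M]^F\times\{H\}$. To sample $(s,a)$, toss a coin that shows heads with probability $\kappa$. On heads, put $y=s$ and $I=1$. On tails, draw $y\sim P_{sa}$ and put $I=\ind\{y\notin F\}$. Let $y'=y$ if $I=0$, and draw $y'$ uniformly from $U$ if $I=1$. Return $\xi_{sa}=(e_{y'}-e_s,I)$.
\end{itemize}

\section{Main Results}

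We begin with the algorithm for flow problems. Each arm has a level $j$, which determines its capacity $c_j$, the rate $b_j$ at which it is tested, and its sample size $n_j$:
\begin{gather*}
\ell=\lceil\log(13/\delta)\rceil,\qquad J=\lceil\log_2(2m)\rceil,\\
c_j=4^j/m,\qquad b_j=\min\{2^j,J\},\qquad \omega_j=4^j/b_j,\qquad n_j=16n_*\lceil2^j\ell+(d+\ell)c_j\rceil .
\end{gather*}

\begin{algorithm}[H]
\caption{Capacity Expansion}\label{alg:flow}
\begin{algorithmic}[1]
\Require A flow problem, parameters $\lambda,\eta,\delta$
\State Give every arm level $j(x)=0$, counter $u(x)=0$, and $n_0$ \emph{model samples}. Below, $\Ghat_4(x;\cdot)$ is computed from the model samples of the current level of $x$.
\For{$t=1,\dots,T:=200m\ell n_*$}
\State Let $\Psi_t(\rho)=\min_{v\in\V}\sum_xc_{j(x)}(\Ghat_4(x;v)-\rho)_+$
\State Let $\rho_t$ be the largest $\rho\in[-1,1]$ with $\Psi_t(\rho)\ge6\eta$, or $-1$ if there is none
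\State Let $v_t$ attain the minimum in $\Psi_t(\rho_t)$
\State Let $w_t$ maximize $\min_{v\in\V}\sum_xw(x)(\Ghat_4(x;v)-\rho_t)$ subject to $0\le w(x)\le c_{j(x)}$
\State If $\rho_t=1$, leave the loop
\State Select at most one arm, choosing $x$ with probability $b_{j(x)}/(200m)$ \label{line:select}
\If{an arm $x$ is selected}
\State Draw a fresh \emph{test sample} $\xi$ from $x$ and put $g_t=r_x+\phi_1(\ip\xi{v_t})+\eta-\rho_t$
\State $u(x)\gets u(x)+\lambda g_t$
\If{$u(x)\ge2\ell$}
\State \emph{Promote} $x$: increase $j(x)$ by one and reset $u(x)$ to $0$
\State If $\sum_{x'}\omega_{j(x')}>200m$, declare \emph{overflow} and leave the loop
\State Draw $n_{j(x)}$ new model samples from $x$
\EndIf
\EndIf
\EndFor
\State \Return $\rhohat=\rho_t$ and $\mu=w_t/\|w_t\|_1$ for a round $t$ that maximizes $\rho_t$ (any distribution $\mu$ if $w_t=0$)
\end{algorithmic}
\end{algorithm}

Since $b_j\le\omega_j$, the probabilities in line~\ref{line:select} sum to at most one.

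\begin{thm}[Sample Complexity of Flow Problems]\label{thm:flow}
Assume \eqref{eq:flowcond} and let $\delta\in(0,\frac12]$. Suppose that a distribution $\mu^\star$ on $\X$ and a number $\rho^\circ\in[0,1]$ satisfy $\sum_x\mu^\star(x)G_0(x;v)\ge\rho^\circ$ for all $v\in\V$. Algorithm~\ref{alg:flow} uses at most
\[
\frac C{\lambda\eta}\Big(m\log\frac1\delta+d\log(2m)\Big)
\]
samples, and with probability at least $1-\delta$ its output satisfies
\[
\rho^\circ-34\eta\;\le\;\rhohat\;\le\;\min_{v\in\V}\sum_x\mu(x)G_6(x;v).
\]
\end{thm}

The point of the theorem is that $\log m$ multiplies the dimension $d$ and not the number of arms $m$.

We now turn to policies. Fix a target gain $\rho_0$ and a ceiling $M$. A \emph{certificate} is a function $V\in[0,M]^\S$ together with a deterministic policy $\pi$ such that
\begin{equation}\label{eq:cert}
G_0(s,\pi(s);V)\ge\rho_0\qquad\text{whenever }V(s)>0 .
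\end{equation}
If $V$ is positive everywhere, then $r_\pi+P_\pi V-V\ge\rho_0\one$. Applying $\frac1T\sum_{t<T}P_\pi^t$ and letting $T\to\infty$ gives $\rho^\pi\ge\rho_0\one$.

The next algorithm raises a certificate using samples only from the states in a set $F$. It calls median elimination, which has the following guarantee \cite{EMM06}. Given $A$ Bernoulli arms and $\delta\le\frac12$, it makes at most $CA\log(1/\delta)$ pulls, and with probability at least $1-\delta$ it returns an arm whose mean is within $\frac12$ of the largest mean.

\begin{algorithm}[H]
\caption{Raising a Certificate}\label{alg:raise}
\begin{algorithmic}[1]
\Require $(V,\pi)$, sets $\emptyset\neq U\subseteq F$, parameters $\lambda,\eta,\delta$, and the global values $\rho_0,M,\eps$
\State Run Algorithm~\ref{alg:flow} on the restart problem with $\kappa=\eps/(16M)$ to obtain $\mu$. For $s\in F$ let $p(a|s)\propto\mu(s,a)$, choosing $p(\cdot|s)$ arbitrarily if $\mu(s,\cdot)=0$.
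\State For each $s\in F$, draw $n=n_*\lceil\log(|F|/\delta)\rceil$ fresh samples from $P_p(s,\cdot)$. Let $V^+$ be the pointwise greatest $W$ such that $V\le W\le M\one$, $W=V$ outside $F$, and every $s\in F$ satisfies
\begin{equation}\label{eq:adm}
W(s)=V(s)\quad\text{or}\quad\Ghat_{-5}(s,p;W)\ge\rho_0 .
\end{equation}
\State Put $\pi^+=\pi$. For each $s$ with $V^+(s)>V(s)$, repeat the following \emph{attempt} until it is accepted. Give up if $2|F|$ attempts in total do not suffice.
\Statex \quad (i) Run median elimination over $\A$ with confidence parameter $\delta$. A pull of action $a'$ draws $3n_*$ fresh samples and returns $\ind\{\Ghat_{-3}(s,a';V^+)\ge\rho_0\}$. Let $a$ be the action returned.
\Statex \quad (ii) Draw $n$ fresh samples from $P_{sa}$. If $\Ghat_{-1}(s,a;V^+)\ge\rho_0$, accept and put $\pi^+(s)=a$.
\State \Return $(V^+,\pi^+)$
\end{algorithmic}
\end{algorithm}

Lemma~\ref{lem:bracket} shows that $V^+$ exists. Giving up, here or below, means that the whole algorithm stops and returns an arbitrary deterministic policy.

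\begin{algorithm}[H]
\caption{Adaptive Policy Learning}\label{alg:main}
\begin{algorithmic}[1]
\Require Span bound $H\ge1$, accuracy $\eps\in(0,1]$, confidence $\delta\in(0,\frac12]$
\State Run Algorithm~\ref{alg:flow} on the basic problem with $\eta=\eps/200$, $\lambda=\eta/(10H)$ and confidence $\delta/2$. Put $\rho_0=\rhohat-3\eps/4$.
\State Put $K=\log^*S$, $M=200KH$, $\theta_0=M$ and $V=0$. Let $\pi$ be any deterministic policy.
\For{$k=0,\dots,K-1$}
\State $\eta_k=\dfrac{2^{-k}\eps}{10^5}$,\quad $\lambda_k=\dfrac{\eta_k}{10H(1+\eps K)}$,\quad $\delta_k=\dfrac\delta{144\tau_k^2}$,\quad $\theta_{k+1}=\theta_k-81H-\dfrac{14000\,\eta_kM}\eps$
\State Put $F_k=\{s:V(s)<\theta_k\}$. Give up if $|F_k|>S/\tau_k^4$. \label{line:size}
\For{$4\tau_k$ repetitions}
\State Put $U=\{s:V(s)<\theta_{k+1}\}$
\State If $U\ne\emptyset$, replace $(V,\pi)$ by the output of Algorithm~\ref{alg:raise} on $(V,\pi),U,F_k,\lambda_k,\eta_k,\delta_k$
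\EndFor
\EndFor
\State \Return $\pi$
\end{algorithmic}
\end{algorithm}

\begin{thm}[Adaptive Sample Complexity of Average-reward MDPs]\label{thm:main}
Let $H\ge1$, $\eps\in(0,1]$ and $\delta\in(0,\frac12]$. On every MDP in $\MH$, Algorithm~\ref{alg:main} uses at most
\[
C\,(1+\eps\log^*S)\,\frac H{\eps^2}\Big(SA\log\frac1\delta+S\log S\Big)
\]
samples. With probability at least $1-\delta$, the deterministic policy $\pi$ that it returns satisfies $\rho^\pi\ge(\rho^\star-\eps)\one$.
\end{thm}

As in \cite{ZC23} and the span-based result of \cite{ZC26a}, the algorithm is given $H$. We have not optimized the constants, and we make no claim about running time.

\begin{thm}[Lower Bound]\label{thm:lower}
Let $S\ge24$, $A\ge2$, $H\ge2$, $0<\eps\le\frac1{32}$ and $0<\delta\le\frac1{100}$. Consider an adaptive algorithm that uses at most $N$ samples. Suppose that it returns an $\eps$-optimal stationary policy with probability at least $1-\delta$ on every weakly communicating MDP with $S$ states, $A$ actions and optimal bias span at most $H$.
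\begin{enumerate}
\item[(a)] If its output is always deterministic, or if its guarantee holds on all of $\MH$, then $N\ge c\,SH\eps^{-2}\log(S/\delta)$.
\item[(b)] If $A\ge4$ and $H\ge16\eps\log_2S$, then $N\ge c\,SAH\eps^{-2}\log(1/\delta)$.
\end{enumerate}
\end{thm}

Part (b) has the order already found in \cite{WWY22}. We include a proof in order to cover randomized policies and the stated range of $H$. For $A\le3$, part (a) alone gives both terms of \eqref{eq:new}. Hence, for $S,A,H,\delta$ as in Theorem~\ref{thm:lower} and
\[
\eps\le\min\Big\{\frac1{32},\ \frac1{\log^*S},\ \frac H{16\log_2S}\Big\},
\]
the minimax sample complexity of learning a deterministic policy in weakly communicating MDPs is
\[
\Theta\left(\frac H{\eps^2}\Big(SA\log\frac1\delta+S\log S\Big)\right).
\]
The same holds on $\MH$ when randomized stationary policies are allowed. For randomized policies on weakly communicating MDPs, our bounds match when $A\ge4$ and $A\log(1/\delta)\ge\log S$.

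\section{Outline of Analysis}

The quadratic term in a score pays for variance. With $n$ samples, $\Ghat_i$ lies between $G_{i-1}$ and $G_{i+1}$ except with probability $2e^{-n\lambda\eta}$ (Lemma~\ref{lem:fixed}). A small concave correction to $h$ shows that the quadratic term changes the optimal gain by only $O(\lambda H)$ (Lemma~\ref{lem:htil}). We can thus take $\eta\asymp\eps$ and $\lambda\asymp\eps/H$, so that $n_*\asymp H/\eps^2$.

Theorem~\ref{thm:flow} rests on three facts. First, the capacity-weighted error of the empirical scores is $O(\eta)$, uniformly over $v$ and over all assignments of levels (Lemma~\ref{lem:model}). This makes the output valid. Second, the capacity-weighted excess of the true scores over $\rho_t$ is then $O(\eta)$ in every round, which limits the promotions (Lemma~\ref{lem:overflow}). Third, while $\rho_t$ is far below $\rho^\circ$, the arms used by $\mu^\star$ drift upward through the levels. Passing level $j$ takes time proportional to $1/b_j$, and the sum of these times over all available levels is bounded by a constant. So $\rho_t$ cannot stay low for all $T$ rounds (Lemma~\ref{lem:progress}).

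For Theorem~\ref{thm:main}, we measure the quality of $V^+$ by its deficit $D$ below a translate of $h$. The conclusion of Theorem~\ref{thm:flow} holds for every test function, so we may insert one built from $h$ and $D$, although $h$ is unknown and $D$ depends on later samples. This bounds the average deficit on $U$ (Lemma~\ref{lem:deficit}), and so each call of Algorithm~\ref{alg:raise} halves $U$. Each stage lowers the threshold $\theta_k$ by at least $81H$, so the range $M$ must be of order $H\log^*S$. The requirement that $\lambda M$ be small is the only source of the factor $1+\eps\log^*S$.

\section{Proofs}

\subsection{Technical Lemmas}

We repeatedly use the inequality $e^z\le1+z+0.6z^2$ for $|z|\le0.1$. We also use that, for $|i|\le10$, the function $\phi_i$ is increasing and $2$-Lipschitz on $\{y:\lambda|y|\le\frac1{100}\}$, where it satisfies $|\phi_i(y)|\le1.1|y|$.

\begin{lem}\label{lem:fixed}
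Suppose $\lambda|Y|\le\frac1{100}$ and $|i|\le10$, and let $\Ghat_i$ be computed from $n$ independent copies of $Y$. Then
\[
\P(\Ghat_i\ge G_{i+1})\le e^{-n\lambda\eta}\qquad\text{and}\qquad\P(\Ghat_i\le G_{i-1})\le e^{-n\lambda\eta}.
\]
\end{lem}
\begin{proof}
Since $0.6\cdot1.1^2\le1$, we have $\E e^{\pm\lambda\phi_i(Y)}\le1\pm\lambda\E\phi_i(Y)+\lambda^2\E Y^2\le\exp(\pm\lambda\E\phi_{i\pm1}(Y))$. Multiply over the copies and apply Markov's inequality.
\end{proof}

\begin{lem}\label{lem:offset}
Let $\xi_1,\dots,\xi_n$ be independent, finitely supported random vectors in $\R^d$, not necessarily identically distributed. Put $Y_k=Y_k(v)=\ip{\xi_k}v$, and assume $\lambda|Y_k|\le\frac1{100}$ on $\V$. If $Z$ is either of
\[
\sup_{v\in\V}\sum_k\big(\E\phi_2(Y_k)-\phi_4(Y_k)\big),\qquad\sup_{v\in\V}\sum_k\big(\phi_4(Y_k)-\E\phi_6(Y_k)\big),
\]
then $\E e^{\lambda Z/8}\le2^{d/2}$.
\end{lem}
\begin{proof}
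Let $Y'_k$ be formed from independent copies $\xi'_k$. By Jensen's inequality, replacing $\E\phi_i(Y_k)$ by $\phi_i(Y'_k)$ can only increase $\E e^{\lambda Z/8}$. The summands then become
\[
\pm\big(\phi(Y_k)-\phi(Y_k')\big)-\lambda Y_k^2-\lambda (Y_k')^2,
\]
with $\phi=\phi_3$ in the first case and $\phi=\phi_5$ in the second. Exchanging $\xi_k$ and $\xi'_k$ preserves the joint law, so we may replace the signs by independent uniform signs $\sigma_k$. Splitting the supremum in two and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:sym}
\E e^{\lambda Z/8}\le\E\exp\Big(\frac\lambda4\sup_v\sum_k\big(\sigma_k\phi(Y_k)-\lambda Y_k^2\big)\Big).
\end{equation}

Next we replace $\phi(Y_k)$ by $2Y_k$, one index at a time. Condition on everything except $\sigma_k$, and let $a(v)$ collect all terms other than $\sigma_k\phi(Y_k)$. Put $B_\pm=\sup_v(a\pm\phi(Y_k))$ and $B'_\pm=\sup_v(a\pm2Y_k)$. From $|\phi(y)|\le2|y|$ we get $\max\{B_+,B_-\}\le\max\{B'_+,B'_-\}$. The Lipschitz property gives
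\[
B_++B_-\le\sup_{v,v'}\big(a(v)+a(v')+2|Y_k(v)-Y_k(v')|\big)=B'_++B'_- .
\]
These two inequalities imply $f(B_+)+f(B_-)\le f(B'_+)+f(B'_-)$ for every increasing convex $f$. So the replacement does not decrease the right side of \eqref{eq:sym}.

Given the $\xi_k$, the vector $(Y_k(v))_k$ lies in a subspace of $\R^n$ of dimension at most $d$. Let $\Pi$ be the orthogonal projection onto it. Completing the square gives $\sum_k(2\sigma_kY_k-\lambda Y_k^2)\le\|\Pi\sigma\|_2^2/\lambda$. With an independent standard Gaussian vector $\gamma$,
\[
\E e^{\|\Pi\sigma\|_2^2/4}=\E e^{\ip{\Pi\gamma}\sigma/\sqrt2}\le\E e^{\|\Pi\gamma\|_2^2/4}\le2^{d/2}.\qedhere
\]
\end{proof}

The next three lemmas concern Algorithm~\ref{alg:flow} under the assumptions of Theorem~\ref{thm:flow}. Since $\omega_j\ge2^j$, model samples are only drawn for levels $j\le\log_2(200m)$. For the analysis we draw them in advance for all arms and all these levels, and we write $\Ghat^j_4(x;v)$ for the score computed at level $j$.

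\begin{lem}\label{lem:model}
With probability at least $1-4e^{-\ell}$, every $v\in\V$ satisfies
\begin{equation}\label{eq:model}
\sum_{x,j}c_j\big(G_2(x;v)-\Ghat_4^j(x;v)\big)_+\le6\eta,\qquad\sum_{x,j}c_j\big(\Ghat_4^j(x;v)-G_6(x;v)\big)_+\le6\eta .
\end{equation}
\end{lem}
\begin{proof}
We prove the first bound with failure probability $2e^{-\ell}$; the proof of the second is the same. Let
\[
Z_k=\sup_v\sum_x\sum_{j\ge k}n_j\big(G_2(x;v)-\Ghat^j_4(x;v)\big)_+ .
\]
A sum of positive parts is the largest sum over a subset of the indices $(x,j)$. For a fixed subset, the supremum over $v$ is a variable of the form in Lemma~\ref{lem:offset}, minus $2\eta$ times the number of samples involved. We sum over all subsets and use $\lambda\eta n_j/4\ge4\cdot2^j\ge4(j+1)$ to obtain
\[
\E e^{\lambda Z_k/8}\le2^{d/2}\prod_x\prod_{j\ge k}\big(1+e^{-\lambda\eta n_j/4}\big)\le\exp(d+m4^{-k}).
\]

Let $k_1$ be the least integer $k\ge0$ with $2^k(d+\ell)\ge m\ell$. Since $d\le2m$, we have $2^{k_1}(d+\ell)\le3m\ell$. By Markov's inequality and a union bound, with probability at least $1-2e^{-\ell}$,
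\[
\lambda Z_k/8\le d+\ell+(k_1-k)+m4^{-k}\qquad\text{for }0\le k\le k_1 .
\]
The definition of $n_j$ gives
\[
\frac{c_j}{n_j}\le\frac{\lambda\eta}{16}\min\Big\{\frac{2^j}{m\ell},\frac1{d+\ell}\Big\}\le\frac{\lambda\eta}{16}\cdot\frac{2^{\min\{j,k_1\}}}{m\ell}.
\]
Hence the first sum in \eqref{eq:model} is at most
\[
\frac\eta{2m\ell}\sum_{k=0}^{k_1}2^k\,\frac{\lambda Z_k}8\le\frac\eta{2m\ell}\Big(2^{k_1}\big(2(d+\ell)+2\big)+2m\Big)\le\frac\eta{2m\ell}(9m\ell+2m)\le6\eta.\qedhere
\]
\end{proof}

Call a round \emph{full} if it reaches line~\ref{line:select}, and let $j_t(x)$ be the level of $x$ at the start of round $t$. Suppose that $x$ is selected in round $t$, and put $Y=\ip\xi{v_t}$. Then $|g_t|\le1.01|Y|+2.01$. This implies $\lambda|g_t|\le0.1$ and, by $(a+b)^2\le\frac32a^2+3b^2$, also $0.6g_t^2\le Y^2+10$. The conditional mean of $g_t$ is $G_1(x;v_t)-\rho_t$, and $10\lambda\le\eta$. Therefore, for $0\le z\le\lambda$,
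\begin{equation}\label{eq:mgf}
\E\big[e^{\pm zg_t}\,\big|\,\text{past},\ x\text{ selected}\big]\le1\pm z\big(G_{1\pm1}(x;v_t)-\rho_t\big).
\end{equation}

\begin{lem}\label{lem:overflow}
Conditionally on any model samples that satisfy \eqref{eq:model}, overflow has probability at most $8e^{-\ell}$.
\end{lem}
\begin{proof}
In a full round we have $\rho_t<1$, so $\Psi_t(\rho_t)\le6\eta$ by continuity of $\Psi_t$. Together with \eqref{eq:model}, this shows that $y_t(x):=(G_2(x;v_t)-\rho_t)_+$ satisfies $\sum_xc_{j_t(x)}y_t(x)\le12\eta$. Define
\[
Q_{x,j}=\frac{\lambda b_j}{200m}\sum_{t\text{ full}:\ j_t(x)=j}y_t(x).
\]
Since $\omega_jb_j=mc_j$ and $n_*\lambda\eta\le2$,
\begin{equation}\label{eq:energy}
\sum_{x,j}\omega_jQ_{x,j}\le\frac\lambda{200}\cdot12\eta T\le24m\ell .
\end{equation}

Call the promotion of $x$ from level $j$ \emph{earned} if $Q_{x,j}\ge\ell$, and \emph{lucky} otherwise. While $x$ is at level $j$, consider its counter minus the part of $Q_{x,j}$ accumulated so far. By \eqref{eq:mgf}, the exponential of this difference is a supermartingale that starts at $1$. A lucky promotion requires it to reach $e^\ell$. So, given the history up to the entry of $x$ into level $j$, a lucky promotion from that level has probability at most $e^{-\ell}$.

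Call $(x,j)$ an \emph{anchor} if $j=0$ or if $x$ enters level $j$ by an earned promotion. Whether $(x,j)$ is an anchor is determined at the time of entry. From $\omega_0=1$, $\omega_{j+1}\le4\omega_j$ and \eqref{eq:energy}, we get
\[
\sum_{\text{anchors }(x,j)}\omega_j\le m+4\cdot24m\le100m .
\]
Every arm reaches its final level from its last anchor by lucky promotions only. The final value of $\sum_x\omega_{j(x)}$ is therefore at most $100m+X$, where
\[
X=\sum_{\text{anchors }(x,j)}\ \sum_{k\ge1}4^k\omega_j\,\ind\{x\text{ has lucky promotions from }j,\dots,j+k-1\}.
\]
Since $4e^{-\ell}\le\frac12$, we have $\E X\le100m\sum_{k\ge1}(4e^{-\ell})^k\le800me^{-\ell}$. Overflow requires $X>100m$, so Markov's inequality finishes the proof.
\end{proof}

\begin{lem}\label{lem:progress}
With probability at least $1-e^{-\ell}$, either overflow occurs or $\rhohat\ge\rho^\circ-34\eta$.
\end{lem}
\begin{proof}
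For each arm define
\[
z_x=\sum_{t:\ x\text{ selected}}\frac{\lambda g_t}{b_{j_t(x)}},\qquad\bar z_x=\frac\lambda{200m}\sum_{t\text{ full}}\big(G_0(x;v_t)-\rho_t\big).
\]
Apply \eqref{eq:mgf} with the minus sign and $z=\lambda/b_{j_t(x)}$. The factor $b_{j_t(x)}$ cancels against the selection probability. Hence the exponential of the partial sums of $\bar z_x-z_x$ is a supermartingale, and $\E e^{\bar z_x-z_x}\le1$. By Jensen's and Markov's inequalities, with probability at least $1-e^{-\ell}$,
\begin{equation}\label{eq:compare}
\sum_x\mu^\star(x)\bar z_x\le\ell+\max_xz_x .
\end{equation}

Suppose that \eqref{eq:compare} holds and there is no overflow. If some $\rho_t$ equals $1$, or more generally if $\rhohat\ge\rho^\circ$, we are done. Otherwise all $T$ rounds are full, and the assumption on $\mu^\star$ shows that the left side of \eqref{eq:compare} is at least
\[
\frac{\lambda T}{200m}(\rho^\circ-\rhohat)\ge\frac\ell\eta(\rho^\circ-\rhohat).
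\]
On the other hand, $z_x$ is the sum, over the levels $j$ visited by $x$, of its last counter value at level $j$ divided by $b_j$. Counters never exceed $3\ell$, and levels never exceed $\log_2(200m)\le J+7$. Thus
\[
z_x\le3\ell\sum_{j=0}^{J+7}\Big(2^{-j}+\frac1J\Big)\le33\ell ,
\]
and \eqref{eq:compare} gives $\rho^\circ-\rhohat\le34\eta$.
\end{proof}

We now return to an MDP in $\MH$. For a transition from $s$ to $y$ and a function $f$ on $\S$, write $\Delta f=f(y)-f(s)$.

\begin{lem}\label{lem:htil}
Suppose $10\lambda H\le\eta\le\frac1{100}$, and let $\htil=h-48\lambda h^2$. Then $\htil\in[0,H]^\S$ and $|\Delta\htil|\le|\Delta h|$. Moreover, for every $(s,a)$ and $y\sim P_{sa}$,
\[
r(s,a)+\E\Delta\htil\le\rho^\star+10\eta-\tfrac12\gap(s,a)-48\lambda\,\E(\Delta h)^2 .
\]
\end{lem}
\begin{proof}
The map $z\mapsto z-48\lambda z^2$ fixes $0$ and has derivative in $[0,1]$ on $[0,H]$, which gives the first two claims. Put $\beta=96\lambda h(s)\in[0,10\eta]$. Then $\Delta\htil=(1-\beta)\Delta h-48\lambda(\Delta h)^2$ and $\E\Delta h=\rho^\star-r(s,a)-\gap(s,a)$. Hence
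\[
r(s,a)+\E\Delta\htil=\rho^\star+\beta\big(r(s,a)-\rho^\star\big)-(1-\beta)\gap(s,a)-48\lambda\E(\Delta h)^2,
\]
and the claim follows from $r(s,a)-\rho^\star\le1$ and $\beta\le\frac12$.
\end{proof}

The last three lemmas concern one call of Algorithm~\ref{alg:raise}. We assume that $V\in[0,M]^\S$, $\delta\le\frac12$, and
\begin{equation}\label{eq:raisecond}
H\le M,\qquad\lambda M\le10^{-3},\qquad10\lambda H\le\eta\le\tfrac1{100}.
\end{equation}

\begin{lem}\label{lem:bracket}
The function $V^+$ exists. Given $p$, with probability at least $1-2\delta$, every $s\in F$ satisfies
\begin{align}
V^+(s)>V(s)&\ \Longrightarrow\ G_{-4}(s,p;V^+)\ge\rho_0,\label{eq:sub}\\
V^+(s)<M&\ \Longrightarrow\ G_{-6}(s,p;V^+)\le\rho_0.\label{eq:super}
\end{align}
\end{lem}
\begin{proof}
For $W\in[0,M]^\S$, the true and empirical scores at $s$ are continuous and nondecreasing functions of $W-W(s)\one$. So condition \eqref{eq:adm} at $s$ is preserved when $W$ is increased at other states. The set of functions allowed in step 2 is therefore closed under pointwise maxima. It is also compact and contains $V$, so it has a greatest element.

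Fix $s\in F$. For $u\in[V(s),M]$, let $W^u$ be the greatest function that has $W^u(s)=u$ and meets all the requirements of step 2, except possibly \eqref{eq:adm} at $s$. It exists for the same reasons, and it does not depend on the samples drawn at $s$. For $u^+=V^+(s)$ we have $W^{u^+}\ge V^+$. Thus $W^{u^+}$ also satisfies \eqref{eq:adm} at $s$, and so $W^{u^+}=V^+$.

We claim that $0\le W^{u'}-W^u\le(u'-u)\one$ for $u<u'$. The lower bound follows by raising coordinate $s$ of $W^u$ to $u'$. For the upper bound, it suffices to check that
\[
W=\max\{V,\ W^{u'}-(u'-u)\one\}
\]
is one of the functions in the definition of $W^u$. Clearly $W(s)=u$, $V\le W\le M\one$, and $W=V$ outside $F$. If $s'\ne s$ and $W(s')>V(s')$, then $W^{u'}(s')>V(s')$ and $W-W(s')\one\ge W^{u'}-W^{u'}(s')\one$. So \eqref{eq:adm} holds at $s'$, which proves the claim.

It follows that $f_i(u)=G_i(s,p;W^u)$ and $\widehat f(u)=\Ghat_{-5}(s,p;W^u)$ are continuous and nonincreasing in $u$. Condition on the samples at the other states, which determine the functions $f_i$.

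If \eqref{eq:sub} fails, then $u_1=\min\{u:f_{-4}(u)\le\rho_0\}$ exists and $u_1\le u^+$. In that case
\[
\widehat f(u_1)\ge\widehat f(u^+)\ge\rho_0\ge f_{-4}(u_1).
\]
If \eqref{eq:super} fails, then $u_2=\max\{u:f_{-6}(u)\ge\rho_0\}$ exists and $u_2\ge u^+$. Also $\widehat f(u^+)\le\rho_0$, since otherwise $W^u$ with $u$ slightly above $u^+$ would contradict the maximality of $V^+$. In that case
\[
\widehat f(u_2)\le\widehat f(u^+)\le\rho_0\le f_{-6}(u_2).
\]
The functions $W^{u_1}$ and $W^{u_2}$ are fixed by the conditioning. By Lemma~\ref{lem:fixed}, each of the two cases has probability at most $e^{-n\lambda\eta}\le\delta/|F|$. A union bound over $s$ completes the proof.
\end{proof}

\begin{lem}\label{lem:select}
Suppose that $(V,\pi)$ is a certificate and that \eqref{eq:sub} holds. With conditional probability at least $1-6\delta$, step 3 does not give up and $(V^+,\pi^+)$ is a certificate.
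\end{lem}
\begin{proof}
Consider an attempt at a state $s$. By \eqref{eq:sub}, some action has $G_{-4}\ge\rho_0$, and by Lemma~\ref{lem:fixed} its pulls have mean at least $1-e^{-3}$. The pulls of an action with $G_{-2}<\rho_0$ have mean at most $e^{-3}$. So median elimination returns an action with $G_{-2}\ge\rho_0$ with probability at least $1-\delta$. Such an action is rejected in (ii) with probability at most $\delta/|F|$.

Each attempt is thus rejected with conditional probability at most $2\delta$, and the expected number of rejections is at most $4\delta|F|$. Giving up requires more than $|F|$ rejections, so it has probability at most $4\delta$. By Lemma~\ref{lem:fixed}, the probability that some attempt accepts an action with $G_0<\rho_0$ is at most $2|F|\cdot\delta/|F|=2\delta$.

Outside these events, $(V^+,\pi^+)$ satisfies \eqref{eq:cert} at every state with $V^+(s)>V(s)$. At any other state the value and the action are unchanged, and \eqref{eq:cert} is preserved because $V^+\ge V$.
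\end{proof}

\begin{lem}\label{lem:deficit}
Suppose that $\rho_0\le\rho^\star-\eps/2$, and that $V\ge\theta$ outside $F$ for some $\theta\le M$. There is an event of probability at least $1-\delta$, determined by step 1, on which \eqref{eq:super} implies that at least half of the states $s\in U$ satisfy
\[
V^+(s)\ge\theta-81H-14000\,\eta M/\eps .
\]
\end{lem}
\begin{proof}
\emph{The flow.} For a function $v$ with values in $[-M,M]$, the restart problem has
\[
Y(v):=\ip{\xi_{sa}}{(v|_F,H)}=v(y')-v(s)+HI .
\]
Since $|Y(v)|\le3M$, condition \eqref{eq:flowcond} follows from \eqref{eq:raisecond}. Let $\pi^\star$ attain the maximum in \eqref{eq:bellman}, and let $\mu^\star$ be a stationary state-action distribution of the chain $s\mapsto y'$ on $F$ under $\pi^\star$. By stationarity, the $\mu^\star$-average of $r+\E Y(v)$ does not depend on $v$, so we may evaluate it at $v=h$. On heads, $Y(h)\ge H-h(s)\ge P_{sa}h-h(s)$. On tails, $Y(h)\ge h(y)-h(s)$. The average is therefore at least $\rho^\star$.

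We apply Theorem~\ref{thm:flow} with $\rho^\circ=\rho^\star$. Write $\mu(s)=\sum_a\mu(s,a)$, and let $\E'_s$ denote expectation over a restart transition from $s$ with $a\sim p(\cdot|s)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:flowineq}
\sum_{s\in F}\mu(s)\big[r_p(s)+\E'_s\phi_6(Y(v))\big]\ge\rho^\star-40\eta\qquad\text{for all }v\in[-M,M]^\S .
\end{equation}
The rest of the proof is deterministic, given \eqref{eq:flowineq} and \eqref{eq:super}.

\emph{The deficit.} Let $D=((\theta-H)\one+h-V^+)_+\in[0,M]^\S$ and $\chi(s)=\ind\{D(s)>0\}$. If $D(s)>0$, then $V^+(s)<\theta$, and hence $s\in F$ and $V^+(s)<M$. Fix $s\in F$ and let $\E$ refer to an ordinary transition $y\sim P_p(s,\cdot)$. Abbreviate
\[
\gap=\sum_ap(a|s)\gap(s,a),\qquad E_h=\E(\Delta h)^2,\qquad E_D=\E(\Delta D)^2 .
\]
We claim that
\begin{equation}\label{eq:drift}
\E\Delta D\ge\tfrac\eps2\chi(s)-\gap-12\lambda(E_h+E_D)-6\eta .
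\end{equation}
If $D(s)=0$, this holds because $\Delta D\ge0$. If $D(s)>0$, then $\Delta V^+\ge\Delta h-\Delta D$, and both sides are at most $2M$ in absolute value. By \eqref{eq:super} and the monotonicity of $\phi_{-6}$,
\[
\rho^\star-\tfrac\eps2\ge r_p(s)+\E\phi_{-6}(\Delta h-\Delta D)-6\eta\ge\rho^\star-\gap-\E\Delta D-12\lambda(E_h+E_D)-6\eta ,
\]
which is \eqref{eq:drift}.

\emph{The test function.} Put $\Dtil=D+48\lambda D^2$. Then $D\le\Dtil\le2D$, $|\Delta\Dtil|\le2|\Delta D|$, and
\[
\Delta\Dtil=(1+96\lambda D(s))\Delta D+48\lambda(\Delta D)^2 .
\]
The factor $1+96\lambda D(s)$ lies in $[1,2]$, so \eqref{eq:drift} gives
\[
\E\Delta\Dtil\ge\tfrac\eps2\chi(s)-2\gap-24\lambda E_h+24\lambda E_D-12\eta .
\]
Let $v=\htil-\Dtil/4\in[-M,M]^\S$. Combining the last display with Lemma~\ref{lem:htil} cancels the gap terms:
\[
r_p(s)+\E\Delta v\le\rho^\star+13\eta-\tfrac\eps8\chi(s)-42\lambda E_h-6\lambda E_D .
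\]
Since $(\Delta v)^2\le2(\Delta h)^2+\frac12(\Delta D)^2$, we conclude that
\begin{equation}\label{eq:test}
r_p(s)+\E\big[\Delta v+12\lambda(\Delta v)^2\big]\le\rho^\star+13\eta-\tfrac\eps8\chi(s).
\end{equation}

\emph{The restarts.} In a restart transition, $Y(v)=\Delta v+I(Z_0-Z_1)$, where $\Delta v=v(y)-v(s)$ and
\[
Z_0=H+\htil(y')-\htil(y)+\tfrac14\Dtil(y)\in\big[0,\,2H+\tfrac12D(y)\big],\qquad Z_1=\tfrac14\Dtil(y')\in\big[\tfrac14D(y'),\,\tfrac12M\big].
\]
We have $(Z_0-Z_1)^2\le Z_0^2+Z_1^2$ and $12\lambda\max\{Z_0,Z_1\}\le\frac12$. Therefore
\begin{align*}
\phi_6(Y(v))&\le\Delta v+12\lambda(\Delta v)^2+I\big(2Z_0-\tfrac12Z_1\big)\\
&\le\Delta v+12\lambda(\Delta v)^2+I\big(4H+D(y)-\tfrac18D(y')\big).
\end{align*}
On heads, $\Delta v=0$ and $D(y)\le M\chi(s)$. On tails, $y$ is an ordinary transition, and $ID(y)=0$ because $D$ vanishes outside $F$. Let $\bar D$ be the mean of $D$ over $U$, and let $q(s)=\E'_sI\ge\kappa$. Using \eqref{eq:test},
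\begin{align*}
r_p(s)+\E'_s\phi_6(Y(v))&\le\kappa+(1-\kappa)\big(\rho^\star+13\eta-\tfrac\eps8\chi(s)\big)+\kappa M\chi(s)+q(s)\big(4H-\tfrac18\bar D\big)\\
&\le\rho^\star+13\eta+q(s)\big(5H-\tfrac18\bar D\big).
\end{align*}
The second line uses $\kappa M=\eps/16\le(1-\kappa)\eps/8$ and $\kappa\le q(s)H$.

Average this inequality over $\mu$ and compare it with \eqref{eq:flowineq}. Since $q\ge\kappa$, we obtain
\[
\bar D\le40H+8\cdot53\,\eta/\kappa\le40H+7000\,\eta M/\eps .
\]
At least half of the states in $U$ have $D(s)\le2\bar D$, and every state has $V^+(s)\ge\theta-H-D(s)$. The lemma follows.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:flow} and~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
There are at most $T=200m\ell n_*$ test samples. Model samples are drawn only while $\sum_x\omega_{j(x)}\le200m$. Since $\omega_j=\max\{2^j,4^j/J\}$, this condition implies
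\[
\sum_x2^{j(x)}\le200m\qquad\text{and}\qquad\sum_xc_{j(x)}\le200J .
\]
Also $\sum_{i\le j}n_i\le Cn_*(2^j\ell+(d+\ell)c_j)$. So there are at most $Cn_*(m\ell+(d+\ell)J)$ model samples, and the stated bound follows from $J\le2m$.

By Lemmas~\ref{lem:model}, \ref{lem:overflow} and~\ref{lem:progress}, with probability at least $1-13e^{-\ell}\ge1-\delta$, we have both \eqref{eq:model} and $\rhohat\ge\rho^\circ-34\eta>-1$. Let $t$ be the round used for the output. Since $\rho_t>-1$,
\[
6\eta\le\Psi_t(\rho_t)=\min_{v\in\V}\ \max_{0\le w(x)\le c_{j_t(x)}}\ \sum_xw(x)\big(\Ghat_4^{j_t(x)}(x;v)-\rho_t\big).
\]
The sum is continuous, convex in $v$ and linear in $w$, and both domains are compact and convex. By the minimax theorem, the sum with $w=w_t$ is at least $6\eta$ for every $v\in\V$. In particular $w_t\ne0$. The second bound in \eqref{eq:model} now gives $\sum_xw_t(x)(G_6(x;v)-\rhohat)\ge0$ for every $v\in\V$. Dividing by $\|w_t\|_1$ completes the proof.
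\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The target gain.} The parameters in step 1 of Algorithm~\ref{alg:main} satisfy \eqref{eq:flowcond}. A stationary state-action distribution $\mu^\star$ of a policy that attains the maximum in \eqref{eq:bellman} has $\sum_x\mu^\star(x)G_0(x;v)=\rho^\star$ for all $v$. By Lemma~\ref{lem:htil}, $G_6(x;\htil)\le\rho^\star+16\eta$ for all $x$. Theorem~\ref{thm:flow} therefore gives $|\rhohat-\rho^\star|\le34\eta\le\eps/4$ with probability at least $1-\delta/2$. On this event,
\[
\rho^\star-\eps\le\rho_0\le\rho^\star-\eps/2 .
\]

\emph{Correctness.} The parameters of every stage satisfy \eqref{eq:raisecond}, because $\lambda_kM\le20\eps K/(10^5(1+\eps K))\le10^{-3}$. The function $V$ never decreases. So throughout stage $k$ we have $V\ge\theta_k$ outside $F_k$, and $U\subseteq F_k$. The initial pair $(0,\pi)$ is a certificate.

Consider a call of Algorithm~\ref{alg:raise} in stage $k$ whose input is a certificate. By Lemmas~\ref{lem:bracket}, \ref{lem:select} and~\ref{lem:deficit}, with conditional probability at least $1-9\delta_k$, it returns a certificate and at least halves the size of $\{s:V(s)<\theta_{k+1}\}$. Since $\tau_k\ge2^k$, the total failure probability of these calls is at most $\sum_k36\tau_k\delta_k\le\delta/2$.

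If no call fails, then at the end of stage $k$,
\[
|\{s:V(s)<\theta_{k+1}\}|\le S\,2^{-4\tau_k}=S/\tau_{k+1}^4 .
\]
Hence the algorithm never gives up in line~\ref{line:size}. Since $\tau_K\ge S\ge2$, it ends with $V\ge\theta_K\one$. Finally,
\[
\theta_K\ge M-81KH-0.14M\sum_{k\ge0}2^{-k}\ge0.3M>0 .
\]
So the final certificate is positive everywhere, and $\rho^\pi\ge\rho_0\one\ge(\rho^\star-\eps)\one$.

\emph{Number of samples.} By Theorem~\ref{thm:flow} and $\log(2SA)\le\log S+A$, step 1 of Algorithm~\ref{alg:main} uses at most $CH\eps^{-2}(SA\log(1/\delta)+S\log S)$ samples. In a call of Algorithm~\ref{alg:raise} in stage $k$, the flow problem has $m=|F_k|A$ and $d=|F_k|+1$. Each of the three steps of that call therefore uses at most
\[
\frac{C|F_k|}{\lambda_k\eta_k}\Big(A\log\frac1{\delta_k}+\log S\Big)
\]
samples. Line~\ref{line:size} ensures that $|F_k|\le S/\tau_k^4$ on every run, and $1/(\lambda_k\eta_k)\le C\tau_k^2(1+\eps K)H/\eps^2$. Stage $k$ makes at most $4\tau_k$ calls, so all stages together use at most
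\[
C(1+\eps K)\frac{SH}{\eps^2}\sum_{k\ge0}\frac1{\tau_k}\Big(A\log\frac{144\tau_k^2}\delta+\log S\Big)
\]
samples. The series $\sum_k(1+\log\tau_k)/\tau_k$ converges, which gives the stated bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Both parts use the standard two-state gadget, as in \cite{JOA10,WWY22}. Put
\[
k=\lfloor S/2\rfloor,\qquad p=1/H,\qquad\beta=16\eps\le\tfrac12,\qquad\rho=\frac1{2-\beta}\in\Big[\frac12+\frac\beta4,\ \frac12+\frac\beta3\Big].
\]
There are $k$ \emph{nodes} $1,\dots,k$ and $k$ further states $z_1,\dots,z_k$. Every action at $z_i$ has reward $0$, moves to $i$ with probability $p$, and otherwise stays. If $S$ is odd, we add a state with no incoming transitions from other states that behaves like $z_1$. An \emph{ordinary arm} at node $i$ is an action that has reward $1$, moves to $z_i$ with probability $p$, and otherwise stays. A \emph{good arm} is the same with $p(1-\beta)$ in place of $p$. Since $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$, the Kullback--Leibler divergence between these two transition laws is at most $4p\beta^2$ in either direction.

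We will exhibit solutions of \eqref{eq:bellman} with span at most $H$. In each weakly communicating instance on which we use the algorithm's guarantee, all optimal deterministic policies have the same unique stationary distribution. This makes the solution unique up to a constant, so it is the optimal bias. Indeed, the difference $f$ of two solutions satisfies $P_\pi f\le f\le P_{\pi'}f$ for their greedy policies $\pi,\pi'$, and iterating and averaging shows that $f$ is constant.

\begin{proof}[Proof of part (a)]
For $\sigma\in\{1,2\}^k$, let action $\sigma_i$ at node $i$ be a good arm, and let all other actions at nodes be ordinary arms. For a small $\zeta\ge0$, divert probability $\zeta$ from the self-loop of each good arm to node $i+1$ (modulo $k$). Then \eqref{eq:bellman} holds with $\rho^\star=\rho$, $h(i)=\rho H$ and $h(z_i)=0$. For $\zeta>0$ the MDP is weakly communicating.

We first show that, when $\zeta=0$, the output of the algorithm identifies $\sigma$ with probability at least $1-\delta$. For any $\zeta$, a deterministic policy that does not choose $\sigma_i$ at $i$ has gain $\frac12<\rho-\eps$ from $i$. The laws of a run with parameters $\zeta$ and $0$ differ by at most $N\zeta$ in total variation. Letting $\zeta\downarrow0$ proves the claim for deterministic outputs. If instead the guarantee holds on $\MH$, we take $\zeta=0$ directly. A policy that gives $\sigma_i$ probability at most $\frac12$ then has gain at most $1/(2-\beta/2)\le\rho-\beta/8<\rho-\eps$ from $i$, which again proves the claim.

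Now let $\zeta=0$ and let $\sigma$ be uniformly random. Let $N_i$ be the number of samples at node $i$, and let $\Lambda_i$ be their log-likelihood ratio for the true value of $\sigma_i$ against the other value. Then $\E\Lambda_i\le4p\beta^2\E N_i$ and $\E e^{-\Lambda_i}\le1$. Since $|z|\le z+2e^{-z}$, the average $\bar\Lambda=\frac1k\sum_i|\Lambda_i|$ satisfies
\[
\E\bar\Lambda\le u:=4p\beta^2N/k+2 .
\]
The likelihood of a transcript factorizes over the nodes, even under adaptive sampling. So the coordinates of $\sigma$ are independent given the transcript, and any guess of $\sigma$ is correct with conditional probability at most
\[
\prod_i\frac1{1+e^{-|\Lambda_i|}}\le\frac1{1+\sum_ie^{-|\Lambda_i|}}\le\frac1{1+ke^{-\bar\Lambda}} .
\]
By Markov's inequality, $\bar\Lambda\le2u$ with probability at least $\frac12$. Hence $\delta\ge\frac12\cdot\frac{ke^{-2u}}{1+ke^{-2u}}$, which implies $ke^{-2u}\le4\delta$. Since $k/(4\delta)\ge300$, we get
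\[
\frac{8p\beta^2N}k\ge\log\frac k{4\delta}-4\ge c\log\frac S\delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
Give node $i$ three deterministic \emph{moves} with reward $\frac12$, leading to nodes $1$, $2i$ and $2i+1$. A move to a node that does not exist leads to node $1$ instead. The remaining $m_0=k(A-3)\ge12$ pairs at nodes are ordinary arms. Let $\P_0$ refer to this MDP, and let $\P_x$ refer to the MDP in which the single arm $x=(i_x,a)$ is made good.

Let $\mathrm{dist}(i)\le\log_2S$ be the least number of moves from $i$ to $i_x$. Under $\P_x$, equation \eqref{eq:bellman} holds with $\rho^\star=\rho$ and, up to a shift,
\[
h(i)=-(\rho-\tfrac12)\,\mathrm{dist}(i),\qquad h(z_i)=h(i)-\rho H .
\]
Indeed, $r(s,a)+P_{sa}h-h(s)$ equals $\rho$ at every $z_i$, for the good arm, and for moves along a shortest path. It is at most $\rho$ for the other moves and equals $1-\rho<\rho$ for ordinary arms. The span of $h$ is at most $\frac\beta3\log_2S+\frac23H\le H$.

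Run a stationary policy $\pi$ from node $1$ and observe it only while it is at nodes. The observed process is a Markov chain in which all arms are self-loops, so its law does not depend on which arm is good. Let $f_x(\pi)$ be the expected long-run frequency of $x$ in this chain. It is at least the expected long-run frequency of $x$ in the full process.

Take the potential $h_0$ that equals $0$ at nodes and $-H/2$ elsewhere. Under $\P_x$, the quantity $r(s,a)+P_{sa}h_0-h_0(s)$ equals $\frac12+\frac\beta2$ at $x$ and $\frac12$ at every other pair. Telescoping gives $\rho^\pi(1)\le\frac12+\frac\beta2f_x(\pi)$. So an $\eps$-optimal policy has $f_x(\pi)\ge\frac38$.

Let $\mathcal E_x$ be the event that the output has $f_x\ge\frac38$, and let $N_x$ be the number of samples from $x$. Then $\P_x(\mathcal E_x)\ge1-\delta$. Since $\sum_xf_x\le1$, we have $\sum_x\P_0(\mathcal E_x)\le2$, and also $\sum_x\E_0N_x\le N$. Hence some $x$ has both $\P_0(\mathcal E_x)\le6/m_0\le\frac12$ and $\E_0N_x\le3N/m_0$. For this $x$, the chain rule and the data-processing inequality give
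\[
\frac{12p\beta^2N}{m_0}\ge\mathrm{KL}(\P_0\|\P_x)\ge\mathrm{kl}\big(\P_0(\mathcal E_x^c),\P_x(\mathcal E_x^c)\big)\ge\frac12\log\frac1\delta-\log2\ge\frac14\log\frac1\delta .
\]
Since $m_0\ge cSA$, the claim follows.
\end{proof}

\section{Conclusion}

Adaptive sampling replaces the factor $SA\log(SA/\delta)$ in the sample complexity of average-reward MDPs by $SA\log(1/\delta)+S\log S$, and in the parameter range stated after Theorem~\ref{thm:lower} this cannot be improved for deterministic policies. Several questions remain open. We do not know whether the factor $1+\eps\log^*S$ is necessary when $\eps$ is constant, or what the exact rate is when $H\ll\eps\log S$. We also do not know whether randomized stationary policies can avoid the term $S\log S$ in weakly communicating MDPs with few actions. Finally, it would be useful to attain the same rate without knowledge of $H$ and with a practical running time.

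\begin{thebibliography}{99}
\small
\bibitem{AKY20} A.~Agarwal, S.~Kakade, and L.~F.~Yang. Model-based reinforcement learning with a generative model is minimax optimal. \emph{COLT}, 2020.
\bibitem{AB09} J.-Y.~Audibert and S.~Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
\bibitem{AMK13} M.~G.~Azar, R.~Munos, and H.~J.~Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. \emph{Machine Learning}, 91, 2013.
\bibitem{BN09} N.~Buchbinder and J.~Naor. Online primal-dual algorithms for covering and packing. \emph{Mathematics of Operations Research}, 34, 2009.
\bibitem{Cla95} K.~L.~Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42, 1995.
\bibitem{EMM06} E.~Even-Dar, S.~Mannor, and Y.~Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. \emph{JMLR}, 7, 2006.
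\bibitem{JOA10} T.~Jaksch, R.~Ortner, and P.~Auer. Near-optimal regret bounds for reinforcement learning. \emph{JMLR}, 11, 2010.
\bibitem{JS20} Y.~Jin and A.~Sidford. Efficiently solving MDPs with stochastic mirror descent. \emph{ICML}, 2020.
\bibitem{JS21} Y.~Jin and A.~Sidford. Towards tight bounds on the sample complexity of average-reward MDPs. \emph{ICML}, 2021.
\bibitem{KRV22} V.~Kanade, P.~Rebeschini, and T.~Va\v{s}kevi\v{c}ius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461, 2022.
\bibitem{KS98} M.~Kearns and S.~Singh. Finite-sample convergence rates for Q-learning and indirect algorithms. \emph{NeurIPS}, 1998.
\bibitem{LR14} G.~Lecu\'e and P.~Rigollet. Optimal learning with Q-aggregation. \emph{Annals of Statistics}, 42, 2014.
\bibitem{LT91} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
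\bibitem{LRS15} T.~Liang, A.~Rakhlin, and K.~Sridharan. Learning with square loss: Localization through offset Rademacher complexity. \emph{COLT}, 2015.
\bibitem{MT04} S.~Mannor and J.~N.~Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. \emph{JMLR}, 5, 2004.
\bibitem{MF26} Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059, 2026.
\bibitem{Put94} M.~L.~Puterman. \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{SWWYY18} A.~Sidford, M.~Wang, X.~Wu, L.~F.~Yang, and Y.~Ye. Near-optimal time and sample complexities for solving Markov decision processes with a generative model. \emph{NeurIPS}, 2018.
\bibitem{WWY22} J.~Wang, M.~Wang, and L.~F.~Yang. Near sample-optimal reduction-based policy learning for average reward MDP. arXiv:2212.00603, 2022.
\bibitem{ZC23} M.~Zurek and Y.~Chen. Span-based optimal sample complexity for average reward MDPs. arXiv:2311.13469, 2023.
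\bibitem{ZC25} M.~Zurek and Y.~Chen. Span-agnostic optimal sample complexity and oracle inequalities for average-reward RL. arXiv:2502.11238, 2025.
\bibitem{ZC26a} M.~Zurek and Y.~Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.
\bibitem{ZC26b} M.~Zurek and Y.~Chen. Optimal model-free learning in average-reward MDPs via Bellman sharpness. arXiv:2612.02786, 2026.
\end{thebibliography}

\end{document}
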